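\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem*{theorem}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\BB}{\mathbb B}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Interspike interval correlations of the leaky integrate-and-fire neuron with a Gaussian synaptic conductance with short decay time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the serial covariances of the stationary interspike intervals of a leaky integrate-and-fire (LIF) neuron with one Ornstein--Uhlenbeck conductance and no refractory period, in the limit $k=\sqrt{\tau_s/\tau_m}\to0$ at any fixed noise intensity. If the synaptic reversal potential lies above threshold or below reset, adjacent intervals have a positive covariance of order $k^3$, with a coefficient involving $\zeta(3/2)$. Longer lags are then positive and smaller than every power of $k$, and we obtain their exact asymptotics uniformly in the lag. If the reversal potential lies strictly between reset and threshold, the lag-one covariance is negative and of order $k^3$. If it equals the reset, that covariance is positive and of order $k^5$. At a reversal potential below threshold, the mean drive is assumed to be depolarizing. All of these statements are proved, and the first case includes the current-based neuron.
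\end{abstract}

\section*{Introduction}

How reliably a firing rate can be read from a spike train depends on the correlations between its intervals. Positive correlations increase the variance of long spike counts, while negative ones reduce it and can improve signal transmission \cite{chacron}. An integrate-and-fire neuron driven by white noise has no such correlations. A neuron with filtered synapses does, because a spike resets the voltage but not the synapse.

For short synaptic decay times $\tau_s$, the firing rate of the current-based LIF neuron agrees to first order in $k=\sqrt{\tau_s/\tau_m}$ with that of a white-noise neuron whose threshold and reset are displaced in proportion to $\zeta(1/2)$ \cite{brunel,fourcaud}. This rests on the half-range solution of the Milne problem \cite{marshall,hagan}. It has been extended to time-dependent input \cite{schuecker}, recovered from an integral equation \cite{vreeswijk}, and carried over to conductance-based input by Oleskiw, Bair, Shea-Brown and Brunel \cite{oleskiw}. The effective neuron in these works fires as a renewal process. Yet its displaced reset stands for a random quantity, the input left over from the preceding spike. For a conductance, that input acts through different driving forces before and after the spike. One may therefore ask how much memory the effective reset conceals, and with what sign.

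Interval correlations caused by colored Gaussian input have been calculated for weak noise \cite{lindner,droste,ramlow} and for slow noise \cite{slow}. We know of no calculation for fast synapses at finite noise intensity, even for current-based input. This regime includes fluctuation-driven firing, where there is no periodic orbit to perturb.

Here we answer the question for the model of \cite{oleskiw} as $k\to0$. When the driving force is nonzero at both reset and threshold, the covariance of adjacent intervals is of order $\tau_s^{3/2}$ and has the sign of the product of the two driving forces. When that product is positive, each further lag costs a factor of order $\exp(-\mathrm{const}/\sqrt{\tau_s})$, which we compute together with its prefactor. No expansion in powers of $k$ detects these terms. The theorem is stated at the end of the derivation.

\section*{Model formulation}

Following \cite{oleskiw}, we let one conductance fluctuate and hold the others constant, so that
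\begin{equation}\label{model}
\tau_m\frac{dV}{dt}=A(V)+\frac1kB(V)z,\qquad \tau_s\frac{dz}{dt}=-z+\sqrt{\tau_s}\,\eta(t),
\end{equation}
with $\eta$ a unit white noise. The function $A$ collects the leak and the mean synaptic currents. If the fluctuating conductance has reversal potential $v_s$ and amplitude $\tilde\sigma/k$, then $B(V)=\pm\tilde\sigma(v_s-V)/g_l$, where $g_l$ is the leak conductance. The sign is immaterial since $z$ is symmetric. When $V$ reaches $v_{th}$ it is reset at once to $v_{re}<v_{th}$, and $z$ is unchanged.

We assume throughout that
\begin{equation}\label{hyp}
\begin{gathered}
A\text{ and }B\text{ are affine and independent of }k,\qquad A'=-\gamma<0,\qquad B(v_{th})>0,\\
A(v_s)>0\ \text{ if $B$ has a zero }v_s<v_{th}.
\end{gathered}
\end{equation}
A constant $B$ gives the current-based neuron. We have $B(v_{re})>0$ for current input, for excitation ($v_s>v_{th}$) and for hyperpolarizing inhibition ($v_s<v_{re}$). Shunting inhibition with $v_{re}\le v_s<v_{th}$ gives $B(v_{re})\le0$.

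The values of $z$ at successive spikes form a Markov chain, which will be shown to have a unique invariant law for small $k$. Started from this law, the intervals $T_0,T_1,\dots$ are stationary. We seek
\[
c_n=\Cov(T_0,T_n),\qquad n\ge1 .
\]
The serial correlation coefficients $c_n/\operatorname{Var}T_0$ have the same signs and ratios.

\section*{Analytic methods}

We measure time in units of $\tau_s$ and put $\xi=\sqrt2z$ and $b=B/\sqrt2$. Then $d\xi=-\xi\,dt+\sqrt2\,dW$, and between spikes the generator is
\[
\cG=\cL+k\xi\cB+k^2\cA,\qquad \cL=\partial_\xi^2-\xi\partial_\xi,\quad \cA=A\partial_V,\quad \cB=b\,\partial_V .
\]
Let $\sigma$ be the time at which $V$ reaches threshold. The spike-to-spike kernel and the conditional mean interval, in units of $\tau_m$, are
\[
Pg(\xi)=\E_{v_{re},\xi}\,g(\xi_\sigma),\qquad H(\xi)=k^2\,\E_{v_{re},\xi}\,\sigma .
\]
Let $U=e^{\xi^2/8}$, and let $\BB$ be the space of complex Borel functions of $\xi$ with $\|g\|=\sup|g|/U<\infty$. Markov kernels bounded on $\BB$ also act on $\BB$ modulo constants, whose norm is $\|g\|_*=\inf_c\|g-c\|$. Constants $C$ do not depend on $k$, which is always taken small.

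We use Dynkin's formula in two forms. For a smooth $Z$ bounded below, an upper bound on $\cG Z$ gives the corresponding inequality, by localization and Fatou's lemma. The formula holds with equality when $\E\int(|\cG Z|+|\partial_\xi Z|^2)\,dt<\infty$ up to the stopping time. In each use below this condition follows from Lemma~\ref{outer} or Lemma~\ref{layer}.

We also use the Wiener--Hopf factorization \cite[Ch.~6]{kyprianou}. Let $Y$ be a symmetric L\'evy process killed at a positive rate, with $\E[e^{\lambda Y_l};\text{alive at }l]=e^{-l\Psi(\lambda)}$ for imaginary $\lambda$. Put $\Phi(\lambda)=\E e^{\lambda\sup Y}$ for $\operatorname{Re}\lambda\le0$. Then
\begin{equation}\label{wh}
\frac{\Psi(0)}{\Psi(\lambda)}=\Phi(\lambda)\Phi(-\lambda)\quad(\lambda\in i\mathbb R),\qquad
1\le\frac1{|\Phi(\lambda)|}\le C(1+|\lambda|)\quad(\operatorname{Re}\lambda\le0).
\end{equation}
The upper bound holds because $1/\Phi(-s)$ is the Laplace exponent of a killed subordinator. The overshoot $O_h$ of $Y$ over level $h$ obeys the Pecherskii--Rogozin identity
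\begin{equation}\label{pr}
\int_0^\infty e^{qh}\,\E[e^{\lambda O_h};\sup Y>h]\,dh=\frac{1-\Phi(q)/\Phi(\lambda)}{\lambda-q},\qquad \lambda,q<0,\ \lambda\ne q .
\end{equation}

\section*{Results}

In the stationary state, define $\nu_k(g)=\Cov(\sigma,g(\xi_\sigma))$. The Markov property at the spikes gives
\begin{equation}\label{factor}
c_n=\tau_m^2k^2\,\nu_k(P^{n-1}H).
\end{equation}
We treat the three factors in turn. The function $H$ comes from an \emph{outer} expansion. The limit of $\nu_k$ is set by the \emph{threshold layer}. The kernel $P$ is found by chaining together of order $1/k$ such layers.

\subsection*{Outer solution}

The white-noise mean passage time is $M(V)=\int_V^{v_{th}}m$, where $b(bm)'+Am=1$, so that $(\cA+\cB^2)M=-1$. With $u=V-v_s$, the relevant solution is
\begin{equation}\label{m}
m(V)=\begin{cases}
\displaystyle \frac1{b'^2}\int_{s>0,\ 1+us>0}(1+us)^{\gamma/b'^2-1}\,e^{-A(v_s)s/b'^2}\,ds, & b'\ne0,\\[3mm]
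\displaystyle \int_0^\infty e^{-A(V)s-\gamma b^2s^2/2}\,ds, & b'=0 .
\end{cases}
\end{equation}
The first line is the integrating-factor solution, with the voltage of integration written as $v_s+u/(1+us)$. For excitation, $m$ is the function $2\psi$ of \cite{oleskiw}.

The function $m$ is positive and smooth on $(-\infty,v_{th}]$. To see smoothness at $u=0$, insert a smooth cutoff in $us$. The part with $us>-3/4$ can be differentiated under the integral, and the part with $us<-1/2$ vanishes to infinite order because $A(v_s)>0$. Moreover $m^{(j)}(V)=O(|V|^{-1-j})$ as $V\to-\infty$, as the substitution $t=|u|s$ shows in the first line and differentiation shows in the second. Hence every nonempty product of $\cA$ and $\cB$ maps $M$ to a bounded function.

Define
\begin{equation}\label{beta}
\beta_k=k\,b(v_{re})m(v_{re})\ \text{ if }B(v_{re})\ne0,\qquad \beta_k=k^3b'\ \text{ if }B(v_{re})=0 .
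\end{equation}

\begin{lemma}\label{outer}
For $j=1,2$ and $V\le v_{th}$,
\begin{equation}\label{crude}
\E_{V,\xi}\int_0^\sigma(1+\xi_t^2)U(\xi_t)^j\,dt\le \frac C{k^2}\big(U(\xi)^j+M(V)\big),\qquad
\E_{v_{re},\xi}\int_0^\sigma M(V_t)\,dt\le \frac C{k^2}U(\xi),
\end{equation}
and $\E_{v_{re},\xi}\,\sigma^2\le Ck^{-4}U(\xi)$. There are functions $\tilde g_k$ with $\|\tilde g_k\|\le C$ such that
\begin{equation}\label{Hexp}
\|H+\beta_k\xi+P\tilde g_k\|_*\le Ck|\beta_k| .
\end{equation}
\end{lemma}

\begin{proof}
We use a perturbed test function \cite{psv}. Let $M^k=M+kM_1+k^2M_2+k^3M_3$, with
\[
M_1=\xi\cB M,\qquad M_2=\tfrac12\xi^2\cB^2M,\qquad M_3=\xi\cA\cB M+(\xi+\tfrac16\xi^3)\cB^3M .
\]
Direct calculation gives $\cG M^k=-k^2+O(k^4(1+\xi^4))$, uniformly in $V$. Since $\cL\xi^4\le18-2\xi^4$, for a large fixed $K$ the function $\cW=M^k+K(1+k^4\xi^4)$ satisfies
\[
M\le\cW\le C(U+M),\qquad \cG\cW\le-k^2/2 .
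\]
Thus $k^2\E\sigma\le2\cW$. The first bound in \eqref{crude} follows from $\cL U^j\le C-\frac18(1+\xi^2)U^j$. The second follows from
\[
\cG\cW^2=2\cW\cG\cW+2(\partial_\xi\cW)^2\le-k^2M+Ck^2U .
\]
The identity $\E\sigma^2=2\E\int_0^\sigma\E_{V_t,\xi_t}\sigma\,dt$ then bounds the second moment. Dynkin's formula for $M^k$ now gives
\begin{equation}\label{Hdyn}
H=M^k(v_{re},\cdot)-P\,M^k(v_{th},\cdot)+O(k^2U).
\end{equation}
This is \eqref{Hexp} when $B(v_{re})\ne0$.

If $B(v_{re})=0$, the voltage stays in $[v_s,v_{th}]$, and we continue the recursion $\cL M_j=-\xi\cB M_{j-1}-\cA M_{j-2}$ to $j=5$. It has a solution polynomial in $\xi$, of parity $(-1)^j$, whenever the right side has Gaussian mean zero. For $j=5$ this holds by parity. For $j=4$ we add a function $\tilde M(V)$ to $M_2$, and $\xi\cB\tilde M$ to $M_3$. This changes the mean by $-(\cA+\cB^2)\tilde M$, which can be made any smooth function $F$ on $[v_s,v_{th}]$: take for $-\tilde M'$ the first integral in \eqref{m} with the extra factor $F(v_s+u/(1+us))$.

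With the longer sum $M^k$, the error in \eqref{Hdyn} is $O(k^4U)$. At $v_s$, every term whose leftmost operator is $\cB$ vanishes, and $\cA\cB M=-Ab'm=-b'$. Hence $M^k(v_s,\xi)=\mathrm{const}-k^3b'\xi+O(k^4U)$, as required.
\end{proof}

\subsection*{Inner solutions}

Where $B>0$, put
\[
y=\int_{v_{th}}^V\frac{dv}{b(v)}\in(-\infty,0],\qquad f(y)=\frac{A(V)}{b(V)},\qquad x=\frac yk,
\]
so that $\dot x=\xi+kf(kx)$. If $B(v_{re})>0$, let $L=-y(v_{re})$. Otherwise let $L>0$ be arbitrary but fixed. Let $\chi$ be a smooth function of $y$ with values in $[0,1]$, equal to $1$ for $y\ge-L-1$ and to $0$ for $y\le-L-2$. Products with $\chi$ are extended by zero to all lower voltages.

Write $\sigma_a$ for the hitting time of $x=a$. For $-L/k\le a'\le a\le0$, define
\[
Q^k_{a',a}\,g(\xi)=\E_{x=a',\,\xi}\ g(\xi_{\sigma_a}).
\]
Setting $k=0$ gives the \emph{free} process $\dot x=\xi$, with expectation $\E^0$. It reaches every level, since $x+\xi$ is a Brownian motion and $\xi_t=o(\sqrt t)$. Its kernels $Q_hg(\xi)=\E^0_{-h,\xi}\,g(\xi_\sigma)$ form a semigroup in the distance $h$.

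\begin{lemma}\label{layer}
Fix $\alpha>0$ and $j\in\{1,2\}$. Let $a\in[-L/k,0]$ and $\Theta=\chi e^{\alpha(x-a)}$. From any point $(V,\xi)$ not above level $a$,
\[
\E\,U(\xi_{\sigma_a})^j+\E\int_0^{\sigma_a}\Theta U^j\,dt\le2\Theta(V)U(\xi)^j+C_\alpha+C_\alpha k^{-2}e^{-\alpha/k}\big(U(\xi)^j+M(V)\big).
\]
The same holds for the free process, with $\chi=1$ and without the last term.
\end{lemma}

\begin{proof}
On the support of $\chi$ the function $f$ is bounded. There, for some $R$,
\[
\cG(e^{\alpha x}U^j)\le e^{\alpha x}\big(C1_{|\xi|\le R}-U^j\big),\qquad
\cG e^{\alpha(x+\xi)}=(\alpha^2+\alpha kf)e^{\alpha(x+\xi)}\ge\tfrac12\alpha^2e^{\alpha(x+\xi)} .
\]
For large $K$, the function $Z=\Theta\,(U^j-Ke^{\alpha\xi})$ therefore satisfies
\[
\cG Z\le-\Theta U^j+Ce^{-\alpha/k}(1+\xi^2)U^j .
\]
The last term comes from $\chi'$, on whose support $x-a\le-1/k$. Below level $a$ we have $\frac12\Theta U^j-C\le Z\le\Theta U^j$. Dynkin's inequality and \eqref{crude} finish the proof.
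\end{proof}

In particular, $P$, $Q^k_{a',a}$ and $Q_h$ are uniformly bounded on $\BB$.

\begin{lemma}\label{conv}
For $h>0$, the laws $Q_h(\xi,\cdot)$ are absolutely continuous, and $Q_h$ is compact on $\BB$ and norm continuous in $h$. As $k\to0$, $\|Q^k_{a-h,a}-Q_h\|\to0$, uniformly over admissible $a$ and over $h$ in compact subsets of $(0,\infty)$.
\end{lemma}

\begin{proof}
Let $Q$ denote either kernel. Lemma~\ref{layer} with $j=1$ and large $\alpha$ makes $\sup_{|\xi|>R}QU/U$ arbitrarily small for large $R$ and small $k$. With $j=2$, it shows that for $|\xi|\le R$ the exit values beyond $R'$ contribute at most $CU(R)^2/U(R')$ to $QU$. It therefore suffices to work in total variation, with $\xi$ in a compact set.

At a small time $t$, the free process has a nondegenerate Gaussian law that depends continuously on its starting point. The probability that it has reached threshold by then is uniformly small. Hence $(h,\xi)\mapsto Q_h(\xi,\cdot)$ is continuous in total variation. This gives norm continuity, and compactness by the Arzel\`a--Ascoli theorem.

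For a null set $S$ we have $\int|\xi_t|1_S(\xi_t)\,dt=0$ almost surely. By the area formula, almost no level is visited with velocity in $S$. So $Q_h(\xi,S)=0$ for almost every $h$, and by continuity for every $h$. In particular the free process crosses threshold with positive velocity.

For $k>0$, the velocity $w=\xi+kf$ obeys
\[
\dot x=w,\qquad dw=(-w+kf+k^2f'w)\,dt+\sqrt2\,dW .
\]
Stop at level $a$, at a fixed time $t_0$, or when $|w|$ reaches a fixed large value, whichever comes first. By Girsanov's theorem the stopped path is within $O(k)$ of a stopped free path in total variation. The free path stops at level $a$ with probability as close to one as we wish. It remains to undo the $O(k)$ shifts between $w$ and $\xi$. At the start, use the continuity just proved. At the exit, use that the densities of $Q_h(\xi,\cdot)$ form a compact subset of $L^1$, on which translation is uniformly continuous.
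\end{proof}

The modes of the layer \cite{marshall,hagan} are $e_n(\xi)=e^{\sqrt n\,\xi}\,\mathrm{He}_n(\xi-2\sqrt n)$, which solve $\cL e_n+\sqrt n\,\xi e_n=0$. We need
\[
e_1=e^\xi(\xi-2),\qquad e_2=e^{\sqrt2\xi}\big((\xi-2\sqrt2)^2-1\big).
\]

\begin{lemma}\label{spec}
There are a probability law $\varpi$ on $(0,\infty)$ and a bounded functional $J$ on $\BB$, with $J(1)=0$, $J(e_1)=1$ and $JQ_h=e^{-h}J$, such that
\[
\|Q_hg-\varpi(g)-e^{-h}J(g)e_1\|\le Ce^{-4h/3}\|g\|,\qquad h>0 .
\]
Moreover $\varpi(e_n)=0$ for $n\ge1$.
\end{lemma}

\begin{proof}
Dynkin's formula for $e^{\sqrt nx}e_n(\xi)$ gives $Q_he_n=e^{-\sqrt nh}e_n$. Consider the spectral subspace of the compact operator $Q_1$ for eigenvalues of modulus at least $e^{-4/3}$. It is finite dimensional, and on it $Q_h=e^{-hK}$ for a matrix $K$. For $g$ in this subspace, $(e^{xK}g)(\xi)$ is continuous and harmonic for the free process in $x<0$. Hence $\cL g+\xi Kg=0$, first in distributions and then classically.

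An eigenvector with eigenvalue $\lambda$ thus has the form $e^{\xi^2/4}D(\xi-2\lambda)$, where $D$ solves Weber's equation of index $\lambda^2$. Since $|g|\le CU$, the function $D$ is recessive in both directions. The Wronskian of the parabolic cylinder functions $D_\nu(z)$ and $D_\nu(-z)$ is $\sqrt{2\pi}/\Gamma(-\nu)$, so $\lambda^2$ is a nonnegative integer. As $0\le\operatorname{Re}\lambda\le4/3$, only $\lambda=0,1$ occur, with eigenvectors $1$ and $e_1$.

Boundedness of $Q_h$ excludes a Jordan block at $0$. A block at $1$ would give $\cL g+\xi g=-\xi e_1$. Integration against $e_1e^{-\xi^2/2}$ would then force the Gaussian mean of $\xi e_1^2$ to vanish, whereas it equals $2e^2$. The expansion follows from the spectral radius formula on the complementary subspace. Finally $\varpi=\lim_{h\to\infty}Q_h(0,\cdot)$ is a probability law, and it annihilates each $e_n$ with $n\ge1$.
\end{proof}

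The law $\varpi$ is the exit-velocity law of the Milne problem. For $g\in\BB$ put $u_g(x,\xi)=Q_{-x}g(\xi)-\varpi(g)$, so that $|u_g|\le C\|g\|e^xU$. The free counterpart of $\nu_k$ is
\begin{equation}\label{nu}
\nu(g)=\lim_{h\to\infty}\E^0_{-h,0}\int_0^\sigma u_g(x_t,\xi_t)\,dt=\lim_{R\to\infty}\E^0_{-R,\varpi}\int_0^\sigma u_g(x_t,\xi_t)\,dt .
\end{equation}
Both limits exist and agree. Indeed, the part of the first integral before $\sigma_{-R}$ has expectation $O(e^{-R})$ by Lemma~\ref{layer}, and the law of $\xi$ at $\sigma_{-R}$ tends to $\varpi$ by Lemma~\ref{spec}.

\subsection*{Constants of the threshold layer}

For $0\le p<1$ let $\lambda_n=\sqrt{n+p}$, let $\zeta(\cdot,\cdot)$ be the Hurwitz zeta function, and set
\begin{equation}\label{F}
F_p(\lambda)=\exp\Big\{-\zeta(\tfrac12,1+p)\lambda+\Big(1+\frac{\Gamma'(1+p)}{2\Gamma(1+p)}\Big)\lambda^2\Big\}
\prod_{n\ge1}\Big(1-\frac\lambda{\lambda_n}\Big)e^{\lambda/\lambda_n+\lambda^2/2\lambda_n^2}.
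\end{equation}
Let $\ell=-\zeta(1/2)=1.4603\ldots$, and define the pure numbers
\begin{equation}\label{kappa}
\kappa_1=\frac{\zeta(3/2)-\varpi\big((\xi-\ell)^3\big)}6,\qquad
\kappa_2=\frac{\varpi\big(e^\xi[2-(\xi-2)^2]\big)}{2|F_0'(1)|}.
\end{equation}

\begin{lemma}\label{const}
We have $\varpi(\xi)=\ell$, $\ \nu(\xi)=-\kappa_1$ and $J(\xi)\nu(e_1)=-\kappa_2$. Furthermore $\kappa_1>0.21$ and $\kappa_2>0$.
\end{lemma}

Products of the type \eqref{F} and the value $\ell$ go back to \cite{marshall,hagan}. We derive the form we need by observing $x$ at the zeros of its velocity, a device used for integrated Brownian motion in \cite{isozaki}.

\begin{proof}
\emph{Factorization.} For $0\le p<1$, the function
\[
\varphi_\lambda(\xi)=e^{\xi^2/4+\lambda^2}D_{\lambda^2-p}(\xi-2\lambda)
\]
solves $(\cL+\lambda\xi-p)\varphi_\lambda=0$ and behaves as $e^{\lambda\xi}\xi^{\lambda^2-p}$ at $+\infty$. The representation
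\[
D_\nu(z)=\frac{e^{z^2/4}}{i\sqrt{2\pi}}\int_{1-i\infty}^{1+i\infty}e^{-zt+t^2/2}t^\nu\,dt
\]
shows that $\varphi_\lambda(0)$ is entire in $\lambda$, of order at most two.

Take $p>0$ and start the free process at $x=0$. For $\operatorname{Re}\lambda\le0$, the function $\varphi_\lambda$ is bounded on $\xi\ge0$. If $t_*$ is the first zero of the velocity, then
\begin{equation}\label{exc}
\varphi_\lambda(\xi)=\varphi_\lambda(0)\,\E^0_{0,\xi}\,e^{\lambda x(t_*)-pt_*},\qquad \xi\ge0 .
\end{equation}
In particular $\varphi_\lambda(0)\ne0$ in this half-plane.

Now start from $\xi=0$. Let $Y$ be $x$ read at the inverse local time of $\xi$ at zero, killed once real time exceeds an independent exponential variable of rate $p$. This is a symmetric killed L\'evy process. Apply the It\^o--Tanaka formula to $e^{\lambda x-pt}$ times the function equal to $\varphi_{\pm\lambda}(|\xi|)/\varphi_{\pm\lambda}(0)$ on $\pm\xi\ge0$. It shows that $\Psi(\lambda)$ is proportional to the jump of the derivative of that function at zero. By the Wronskian above,
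\[
\Psi(\lambda)\propto\frac{e^{2\lambda^2}}{\Gamma(p-\lambda^2)\,\varphi_\lambda(0)\varphi_{-\lambda}(0)} .
\]
By \eqref{wh}, the function $N(\lambda)=\varphi_\lambda(0)/\Phi(\lambda)$ satisfies
\[
N(\lambda)N(-\lambda)\propto e^{2\lambda^2}/\Gamma(p-\lambda^2)
\]
on the imaginary axis. Since $N$ has no zeros in $\operatorname{Re}\lambda\le0$, this relation extends it to an entire function whose zeros are simple and are exactly the $\lambda_n$, $n\ge0$. The bounds in \eqref{wh}, used in each half-plane, show that $N(\lambda)\varphi_{-\lambda}(0)$ has order at most two. Hence so does $N$. By Hadamard's theorem, $N(\lambda)$ equals $(\sqrt p-\lambda)F_p(\lambda)$ times the exponential of a quadratic.

This quadratic is constant. At $t=\lambda_n$, the turning-point asymptotics of Hermite polynomials \cite[Thm.~8.22.9]{szego} give
\[
\varphi_{-t}(0)=\mathrm{He}_n(2t)\asymp e^{t^2}\sqrt{n!}\,n^{-1/12}.
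\]
Therefore $\log N(-t)=t^2\log t+\frac12t^2+O(\log t)$ along this sequence. On the other hand, as $X\to\infty$ with $t\ge2$ fixed,
\begin{gather*}
\sum_{n=1}^X\log\Big(1+\frac t{\lambda_n}\Big)=2t\sqrt X-\tfrac12t^2\log X+t^2\log t-\tfrac12t^2+O(\log t)+o(1),\\
\sum_{n=1}^X\frac1{\lambda_n}=2\sqrt X+\zeta(\tfrac12,1+p)+o(1),\qquad
\sum_{n=1}^X\frac1{\lambda_n^2}=\log X-\frac{\Gamma'(1+p)}{\Gamma(1+p)}+o(1),
\end{gather*}
the first by comparison with an integral. So $\log F_p(-t)$ is also $t^2\log t+\frac12t^2+O(\log t)$, which proves the claim. Writing $s=\sqrt p$, we conclude that
\[
\Phi(\lambda)\propto\frac{G_p(\lambda)}{s-\lambda},\qquad\text{where }\ G_p(\lambda)=\frac{\varphi_\lambda(0)}{F_p(\lambda)} .
\]

\emph{A transform that is regular at the origin.} Note that $\varphi_{\pm s}=e^{\pm s\xi}$. The process $Y$ passes level $h$ at the end of the positive excursion of $\xi$ during which $x$ first reaches $h$. By \eqref{exc}, the expectation in \eqref{pr} with $\lambda=-s$ is therefore $\E^0_{-h,0}\,e^{-p\sigma-s\xi_\sigma}$. Dynkin's formula gives $\E^0_{-h,0}\,e^{-p\sigma+s\xi_\sigma}=e^{-sh}$. Put
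\[
g_p(\xi)=\frac{G_p(s)e^{s\xi}-G_p(-s)e^{-s\xi}}{2s}.
\]
Combining the two identities, for $q<0$,
\begin{equation}\label{dd}
\int_0^\infty e^{qh}\,\E^0_{-h,0}\big[e^{-p\sigma}g_p(\xi_\sigma)\big]dh
=\frac{G_p(s)}{2s(s-q)}+\frac{G_p(-s)}{2s(s+q)}+\frac{G_p(q)}{q^2-p}.
\end{equation}
For small $p$ and $q$ the right side equals
\[
\frac1{2\pi i}\oint_{|\lambda|=1/2}\frac{G_p(\lambda)\,d\lambda}{(\lambda^2-p)(\lambda-q)},
\]
so it is analytic in $(p,q)$ near $(0,0)$.

Since $G_p(\pm s)=1/F_p(\pm s)$, we have $g_p=(F_p(s)F_p(-s))^{-1/2}\sinh(s(\xi-\ell_p))/s$, where
\[
\ell_p=\frac1{2s}\log\frac{F_p(s)}{F_p(-s)}=-\zeta(\tfrac12,1+p)-\tfrac p3\zeta(\tfrac32)+O(p^2)=\ell+\tfrac p6\zeta(\tfrac32)+O(p^2).
\]
Thus, in $\BB$ and for some constant $c$,
\[
g_p=(1+cp)(\xi-\ell)+\tfrac p6\big[(\xi-\ell)^3-\zeta(\tfrac32)\big]+O(p^2).
\]

\emph{Order zero in $p$.} Letting $p\to0$ in \eqref{dd} gives
\[
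\int_0^\infty e^{qh}\big(\E^0_{-h,0}\,\xi_\sigma-\ell\big)dh=\frac{G_0(q)-G_0(0)-qG_0'(0)}{q^2}.
\]
By Lemma~\ref{spec}, the left side continues meromorphically to $\operatorname{Re}q<4/3$. There is no pole at $0$ on the right, so $\varpi(\xi)=\ell$. Comparing residues at $q=1$, where $\varphi_1(0)=e_1(0)\ne0$, gives $J(\xi)=-1/F_0'(1)$. This is positive, because $F_0>0$ on $[0,1)$ and its zero at $1$ is simple.

\emph{Order one in $p$.} By the Markov property,
\[
\E^0\big[(1-e^{-p\sigma})(\xi_\sigma-\ell)\big]=p\,\E^0\int_0^\sigma e^{-pt}u_\xi(x_t,\xi_t)\,dt,
\]
where $u_\xi$ denotes $u_g$ for $g(\xi)=\xi$. The expectation in \eqref{dd} therefore has difference quotients at $p=0$ that are bounded uniformly in $h$, and its right derivative there is
\[
\E^0_{-h,0}\Big[c(\xi_\sigma-\ell)+\tfrac16\big((\xi_\sigma-\ell)^3-\zeta(\tfrac32)\big)-\int_0^\sigma u_\xi\,dt\Big].
\]
As $h\to\infty$ this tends to $-\kappa_1-\nu(\xi)$. Its Laplace transform stays bounded as $q\uparrow0$, so the limit is zero.

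\emph{The first mode.} The free generator multiplies $e^{\lambda(x+\xi)}(\xi-2\lambda)$ by $\lambda^2-1$. So it maps
\[
Z=\tfrac12\partial_\lambda\big[e^{\lambda(x+\xi)}(\xi-2\lambda)\big]_{\lambda=1}
\]
to $e^xe_1=u_{e_1}$. Dynkin's formula and $\varpi(e_1)=0$ give
\[
\nu(e_1)=\varpi(Z(0,\cdot))=\tfrac12\varpi\big(e^\xi[(\xi-2)^2-2]\big),
\]
and hence $J(\xi)\nu(e_1)=-\kappa_2$.

\emph{Positivity.} On $\xi\ge0$ the fourth derivative of $e_1$ is positive, so $e_1$ lies above its cubic Taylor polynomial at $\ell$. Writing $\mu_j$ for the central moments of $\varpi$,
\[
0=e^{-\ell}\varpi(e_1)\ge\ell-2+\tfrac12\ell\mu_2+\tfrac16(\ell+1)\mu_3 .
\]
Thus $\mu_3\le6(2-\ell)/(\ell+1)<1.32$. Since $\zeta(3/2)>2.61$, we get $\kappa_1>0.21$.

Under the probability law proportional to $e^\xi\varpi$, the variable $\xi$ has mean $2$ and $\phi=e^{-\xi}e_2$ has mean $0$. The claim $\kappa_2>0$ says that the variance of $\xi$ under this law is less than $2$. With $\delta=\sqrt2-1$,
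\[
\phi'''=\delta e^{\delta\xi}\big[(\delta\xi+2\sqrt2-1)^2-3-\delta^2\big]>0\qquad(\xi\ge0).
\]
So $\phi$ lies above its quadratic interpolant at the nodes $0,3,3$:
\[
\phi(\xi)\ge(1-\xi/3)\phi(0)+(\xi/3)\phi(3)+c'\xi(\xi-3),\qquad 9c'=3\phi'(3)-\phi(3)+\phi(0).
\]
Here $\phi(0)=7$, $\phi(3)=-3.36\ldots$ and $\phi'(3)=-0.20\ldots$, so both $c'$ and $\phi(0)+2\phi(3)$ are positive. Taking means gives $0\ge\frac13(\phi(0)+2\phi(3))+c'(\operatorname{Var}\xi-2)$, whence $\operatorname{Var}\xi<2$.
\end{proof}

\subsection*{Matching outer and inner layers}

We now cross the whole distance $L/k$. Lemma~\ref{conv} alone is not enough, since its errors would accumulate over the many steps. We therefore follow the slowest mode with an error of only $O(k^2)$ per step. Let $\omega(y)=\exp\big(\frac12\int_y^0f\big)$ and $\Pi g=J(g)e_1$.

\begin{lemma}\label{match}
For $-L/k\le a\le0$ we have $\|Q^k_{a,0}\|_*\le Ce^a$, and $\|P\|_*\le Ce^{-L/k}$. If $B(v_{re})>0$, then $P$ acting modulo constants has a simple real eigenvalue
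\[
\Lambda_k=\omega(-L)\,e^{-L/k}\,(1+O(k)),
\]
and $\sup_{n\ge1}\|\Lambda_k^{-n}P^n-\Pi\|_*\to0$ as $k\to0$.
\end{lemma}

\begin{proof}
Put $\lambda(x)=1-\frac12kf(kx)$ and
\[
Z(x,\xi)=\exp\Big(\int_0^x\lambda\Big)\,e^{\lambda(x)\xi}\,\big(\xi-2\lambda(x)\big).
\]
On the support of $\chi$, both $\lambda^2+kf\lambda-1$ and $d\lambda/dx$ are $O(k^2)$. Consequently
\[
|\cG(\chi Z)|\le Ck^2\chi e^xU+Ce^{-(L+1)/k}U .
\]

Work modulo constants. By Lemma~\ref{spec}, fix $h_0$ so that $e^hQ_h$ has norm at most $1/4$ on $\ker J$ for all $h\ge h_0$. Choose $h\in[h_0,2h_0]$ such that $n_k=L/(kh)$ is an integer, and set
\[
x_j=-jh,\qquad S_j=e^hQ^k_{x_j,x_{j-1}},\qquad Z_j=e^{-x_j}Z(x_j,\cdot)=\omega(kx_j)e_1+O(k).
\]
Dynkin's formula, with Lemmas~\ref{outer} and~\ref{layer}, gives $S_jZ_{j-1}=Z_j+O(k^2)$. Lemma~\ref{conv} gives $\|S_j-e^hQ_h\|_*\le\epsilon_k$, where $\epsilon_k\to0$ does not depend on $j$.

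Given $g$, write $S_j\cdots S_1g=d_jZ_j+r_j$ with $J(r_j)=0$. This is possible because $J(Z_j)$ is bounded away from zero. Since $e^hQ_h$ preserves $\ker J$,
\[
|d_j-d_{j-1}|\le Ck^2|d_{j-1}|+C\epsilon_k\|r_{j-1}\|_*,\qquad
\|r_j\|_*\le\tfrac12\|r_{j-1}\|_*+Ck^2|d_{j-1}| .
\]
Let $d^*=\max_j|d_j|$. Iterating and summing over $n_k=O(1/k)$ steps,
\[
\|r_j\|_*\le2^{-j}\|r_0\|_*+Ck^2d^*,\qquad |d_j-d_0|\le Ckd^*+C\epsilon_k\|r_0\|_* .
\]
Hence $d^*\le C\|g\|_*$, which proves the first bound at the levels $x_j$. The other levels, and $P$, require just one more uniformly bounded kernel.

If $B(v_{re})>0$, then $e^{L/k}P=S_{n_k}\cdots S_1$. The estimates show that $\tilde P=e^{L/k}P/\omega(-L)$ tends in norm to the rank-one projection $\Pi$. Therefore $\tilde P$ has a simple real eigenvalue $\tilde\lambda\to1$, its Riesz projection tends to $\Pi$, and the remaining part of $\tilde P$ tends to zero in norm. This gives the statement about powers. For $g=Z_0$ we have $r_0=0$, so $\tilde PZ_0=Z_0+O(k)$. Applying the Riesz projection yields $\tilde\lambda=1+O(k)$.
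\end{proof}

Since $\|P^{n+1}g-P^ng\|\le C\|P^ng\|_*$, the powers $P^n$ converge in norm to integration against a probability law $\varpi_k$. This is the unique invariant law of the chain. Lemma~\ref{layer} gives $PU^2\le\frac12U^2+C$, and so $\varpi_k(U^2)\le C$. Together with Lemma~\ref{outer}, this shows that the covariances in \eqref{factor} are finite.

\begin{lemma}\label{cov}
For $g\in\BB$ we have $|\nu_k(g)|\le C\|g\|_*$. As $k\to0$, $\nu_k(g)\to\nu(g)$ and $\varpi_k(g)\to\varpi(g)$.
\end{lemma}

\begin{proof}
Start from reset with law $\varpi_k$. For $a\in[-L/k,0]$, let $\varpi_k^a$ be the law of $\xi$ at time $\sigma_a$, so that $\varpi^0_k=\varpi_k$. Lemma~\ref{layer} gives $\varpi_k^a(U^2)\le C$. We have $\varpi^a_k=\varpi_k^{a-h}Q^k_{a-h,a}$. Letting $k\to0$ and then $h\to\infty$, Lemmas~\ref{conv} and~\ref{spec} show that $\varpi_k^a\to\varpi$ in the dual norm of $\BB$ for each fixed $a$.

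Put $u^k(V,\xi)=\E_{V,\xi}\,g(\xi_\sigma)-\varpi_k(g)$. By the Markov property,
\[
\nu_k(g)=\E\int_0^\sigma u^k(V_t,\xi_t)\,dt .
\]
At a level $x\ge-L/k$, the function $u^k$ has mean zero under $\varpi_k^x$. Lemma~\ref{match} thus gives $|u^k|\le C\|g\|_*e^xU$ there. At all lower voltages, Lemma~\ref{layer} gives $|u^k|\le C\|g\|_*e^{-L/k}(U+M)$. By \eqref{crude}, those voltages contribute $O(k^{-2}e^{-L/k})\|g\|_*$, and we discard them. The rest is at most $C\|g\|_*$ by Lemma~\ref{layer}.

For the limit, fix $g$, $R$ and $t_0$, and split time into three parts.

Before $\sigma_{-R}$, the contribution is $O(e^{-R})$ by Lemma~\ref{layer}.

After $\sigma_{-R}+t_0$, apply Lemma~\ref{layer} at that time. The expectation of $U^2$ then is bounded uniformly in $t_0$, since $\cL U^2\le C-U^2/8$. So is that of $M$ on the event that no spike has occurred, since $\cW\ge M$ is a supermartingale up to $\sigma$. By the Cauchy--Schwarz inequality, the contribution is at most $C\,\mathbb P(\sigma>\sigma_{-R}+t_0)^{1/2}+o(1)$.

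In the remaining window we may replace the initial law $\varpi_k^{-R}$ by $\varpi$. Drive the neuron and the free process with the same path of $\xi$. Their positions converge uniformly on the window. Their hitting times, truncated at $t_0$, converge because the free crossing has positive velocity. Also $u^k\to u_g$ locally uniformly in $x<0$ by Lemma~\ref{conv}, and the integrand is dominated by $CU(\xi_t)$. This part therefore tends to $\E^0_{-R,\varpi}\int_0^{\sigma\wedge t_0}u_g\,dt$.

The same coupling gives $\limsup_k\mathbb P(\sigma>\sigma_{-R}+t_0)\le\mathbb P^0_{-R,\varpi}(\sigma\ge t_0)$. Let $k\to0$, then $t_0\to\infty$, then $R\to\infty$, and use \eqref{nu}.
\end{proof}

\subsection*{Leading order of the interval covariances}

\begin{theorem}
Assume \eqref{hyp}. Let $m>0$ be given by \eqref{m}, and let $\kappa_1>0.21$ and $\kappa_2>0$ be the universal constants \eqref{kappa}. As $k\to0$, the stationary intervals of \eqref{model} satisfy the following.
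\begin{enumerate}
\item[(i)] If $B(v_{re})\ne0$, then
\begin{equation}\label{main1}
c_1=\frac{\kappa_1}{\sqrt2}\,\tau_m^2\,B(v_{re})\,m(v_{re})\,k^3\,(1+o(1)).
\end{equation}
Thus $c_1<0$ for small $k$ if $v_{re}<v_s<v_{th}$, and $c_1>0$ if $B(v_{re})>0$.
\item[(ii)] If $B(v_{re})=0$, that is $v_s=v_{re}$, then
\begin{equation}\label{main2}
c_1=\frac{\kappa_1}{\sqrt2}\,\tau_m^2\,\frac{\tilde\sigma}{g_l}\,k^5\,(1+o(1)).
\end{equation}
\item[(iii)] If $B(v_{re})>0$, then, uniformly in $n\ge2$,
\begin{equation}\label{main3}
c_n=\frac{\kappa_2}{\sqrt2}\,\tau_m^2\,B(v_{re})\,m(v_{re})\,k^3\,\Lambda_k^{\,n-1}\,(1+o(1)),
\end{equation}
where $\Lambda_k$ does not depend on $n$ and
\begin{equation}\label{main4}
\log\Lambda_k=-\frac{\sqrt2}k\int_{v_{re}}^{v_{th}}\frac{dV}{B(V)}+\int_{v_{re}}^{v_{th}}\frac{A(V)}{B(V)^2}\,dV+O(k).
\end{equation}
\item[(iv)] If $B(v_{re})\le0$, then for every $L>0$ and all sufficiently small $k$, $|c_n|\le\tau_m^2e^{-(n-1)L/k}$ for every $n\ge2$.
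\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{Hexp} and the bound $\|P\|_*\le Ce^{-L/k}$, we have $H=-\beta_k(\xi+O(k))$ modulo constants. Insert this in \eqref{factor}. For $n=1$, Lemmas~\ref{cov} and~\ref{const} give
\[
c_1=-\tau_m^2k^2\beta_k(\nu(\xi)+o(1))=\tau_m^2k^2\beta_k(\kappa_1+o(1)).
\]
By \eqref{beta} this is (i) and (ii). For $n\ge2$ and $B(v_{re})>0$, Lemma~\ref{match} gives
\[
P^{n-1}H=-\beta_k\Lambda_k^{n-1}\big(J(\xi)e_1+o(1)\big)
\]
uniformly in $n$, and Lemmas~\ref{cov} and~\ref{const} give \eqref{main3}. Equation \eqref{main4} follows from $L=\int dV/b$ and $\log\omega(-L)=\frac12\int A\,dV/b^2$. If $B(v_{re})\le0$, then $|c_n|\le C\tau_m^2k^3(Ce^{-L/k})^{n-1}$ with $L$ arbitrary, which gives (iv).
\end{proof}

For an excitatory conductance, \eqref{main4} reads
\[
\Lambda_k=\Big(\frac{v_s-v_{th}}{v_s-v_{re}}\Big)^{\sqrt2\,g_l/(\tilde\sigma k)}\exp\Big(\int_{v_{re}}^{v_{th}}\frac A{B^2}\,dV\Big)\,(1+O(k)).
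\]
The memory retained per spike is a power of the ratio of the two driving forces. The mean input enters only through the prefactor, and it is absent altogether from \eqref{main2}.

\subsection*{Comparison to earlier approximations}

For the perfect integrator with weak noise, the lag-one correlation coefficient at small $\tau_s$ is about $\tau_s/(2\bar T)$, where $\bar T$ is the mean interval. Each further lag costs a factor $e^{-\bar T/\tau_s}$ \cite{lindner}. At fixed noise intensity we find different laws. The first lag is smaller, of order $\tau_s^{3/2}$. When $B(v_{re})>0$ the later lags are much larger, since their exponent is proportional to $\tau_s^{-1/2}$ rather than $\tau_s^{-1}$.

Heuristically, the two decay laws are the two limits of the relation $\lambda^2+kf\lambda=1$ used in Lemma~\ref{match}. For $kf\gg1$, memory fades with the time taken to drift to threshold. For $k|f|\ll1$, it is carried by rare fast passages and fades with the distance covered. We do not prove a formula for the crossover. In the weak-noise theory, a phase-response curve that changes sign can turn positively correlated input into negatively correlated intervals \cite{ramlow}. In (i) the driving force plays this role, and no periodic orbit is needed.

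The proof also gives the firing rate $r$. Averaging \eqref{Hdyn} over $\varpi_k$ and using $\varpi_k(\xi)\to\ell$,
\[
\frac1{r\tau_m}=\int_{v_{re}}^{v_{th}}m\,dV+\frac{\ell k}{\sqrt2}\big[B(v_{th})m(v_{th})-B(v_{re})m(v_{re})\big]+o(k).
\]
This confirms the effective threshold of \cite{oleskiw}. It shows that the effective reset is $v_{re}+B(v_{re})\ell k/\sqrt2$, so the factor $B^2(v_{re})/B(v_{th})$ given there should be $B(v_{re})$. When $B(v_{re})>0$, this is also what the additive-noise rule of \cite{fourcaud} predicts in the coordinate $y$.

\section*{Discussion}

We have found the leading interval correlations that are lost when a neuron with one fast Gaussian synapse is replaced by a white-noise neuron with displaced boundaries. The mechanism has two parts. Short intervals tend to end with a slightly larger depolarizing fluctuation, by an amount fixed by $\kappa_1$. The fluctuation survives the spike and then acts through the driving force at reset. It shortens the next interval if that force has kept its sign, and lengthens it if the reset has crossed the reversal potential. In this model, shunting inhibition can therefore produce negative interval correlations without any adaptation current.

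The results are asymptotic, and we have not tested their range of validity by simulation. They rely on the Gaussian description of the conductance used in \cite{oleskiw}, which allows negative values, and on the absence of a refractory period. Two natural next steps are to treat excitation and inhibition that fluctuate together, and to find the exact decay rate in case (iv).

\end{document}
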